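\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\hcC}{\widehat{\mathcal{C}}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\op}{o_{\pr}}
\newcommand{\Op}{O_{\pr}}
\newcommand{\pto}{\xrightarrow{\ \pr\ }}
\newcommand{\lca}{\mathrm{lca}}
\newcommand{\loss}{\mathrm{loss}}

\title{\bf Why does bottom-up recover the hierarchy?\\ A second-moment proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

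\begin{document}
\maketitle

\begin{abstract}
A \textit{bottom-up} method for hierarchical community detection estimates the
finest communities of a network and then assembles them into a tree. Dreveton,
Kuroda, Grossglauser and Thiran showed that average-linkage, started from any
almost exact estimate, finds the tree of a hierarchical stochastic block model
whose average degree diverges. Since the estimate depends on the edges, their
argument uses a concentration inequality valid for all pairs of node sets at
once. We give a short, self-contained proof that needs no such inequality.
Relabelling a node affects only its own edges, so the Cauchy--Schwarz inequality
reduces the problem to the second moment of a degree. The proof also covers
bounded average degree and edges that are only pairwise independent. As a
complement, we give a short proof of the same authors' theorem on estimates with
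linearly many errors, in which one matrix identity replaces several pages of
computation.
\end{abstract}

\tableofcontents

\section{Introduction}

The communities of a network are often nested: teams form departments, and
departments form institutions. Such a structure is described by a tree whose
leaves are the finest communities. \emph{Top-down} algorithms look for this tree
by cutting the graph recursively. \emph{Bottom-up} algorithms begin with a flat
clustering and join its parts two at a time.

A standard benchmark for both families is the \emph{hierarchical stochastic block
model} (HSBM) on $N$ nodes. The main theorem of Dreveton, Kuroda, Grossglauser
and Thiran~\cite[Theorem~1]{DKGT23} states that, when the average degree tends to
infinity, average-linkage recovers the tree of an HSBM from any flat clustering
with $o(N)$ errors. The degree may grow arbitrarily slowly, whereas the earlier
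guarantees reviewed in Section~\ref{sec:previous} need it to be at least of order
$\log N$.

The difficulty is that the same edges are used twice, first to find the clusters
and then to measure the edge densities between them. In~\cite{DKGT23}, the error
on each density is split into a fluctuation and a bias. The fluctuation is
bounded uniformly over exponentially many pairs of node sets, using a cut-norm
inequality of Gu\'edon and Vershynin~\cite{GV16} and Grothendieck's inequality.
The bias is bounded by a separate computation.

We instead compare the estimated clusters with the true ones \emph{in the same
realization of the graph}. The two edge counts differ by at most the total degree
of the misclassified nodes. By Cauchy--Schwarz, this total is bounded by a
product of two factors, one involving only the number of errors and the other
only the graph. The dependence between the clustering and the edges then plays no
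role. There is no bias term, no exponential tail bound and no union bound over
node sets. The only probabilistic tools are the inequalities of Markov and
Chebyshev.

This proves the theorem in full, and under a weaker assumption on the degree. We
also shorten the proof of the other tree recovery
result of that paper, \cite[Theorem~2]{DKGT23}. Its third theorem, on exact recovery at
intermediate depths, is deduced there from the work of Abbe and
Sandon~\cite{AS15a,AS15b}, and we do not revisit it.

Section~\ref{sec:algo} recalls the algorithm. Section~\ref{sec:recovery} defines
the model and states the two theorems, and Section~\ref{sec:discussion} compares
our arguments with earlier ones. Complete proofs, which rely on none of the cited
works, are in Appendix~\ref{app:proofs}.

\paragraph{Notations}
Graphs are simple and undirected, with node set $[N]=\{1,\dots,N\}$, adjacency
matrix $A$ and degrees $D_i=\sum_j A_{ij}$. We reserve the word \emph{vertex} for
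trees. In a rooted binary tree $\cT$, every internal vertex has two children. We
write $\cL$ for the set of leaves, $|u|$ for the depth of $u$, and $\lca(u,v)$ for
the lowest common ancestor of $u$ and $v$.

Limits are taken as $N\to\infty$, and \emph{whp} means with probability tending
to one. We write $X_N=\op(x_N)$ if $X_N/x_N\to0$ in probability, and
$X_N=\Op(x_N)$ if $X_N/x_N$ is bounded in probability. The rule
$\op(1)\,\Op(1)=\op(1)$ holds however the two factors depend on each other,
because $\pr(|XY|>\varepsilon)\le\pr(|X|>\varepsilon/L)+\pr(|Y|>L)$ for all $L>0$.

\section{Bottom-up Community Detection}
\label{sec:algo}

For disjoint non-empty node sets $S$ and $S'$, let $w(S,S')$ be the number of
edges between them, and define their \emph{edge density} by
\[
 \rho(S,S')=\frac{w(S,S')}{|S|\,|S'|}.
\]
Algorithm~\ref{algo:linkage} repeatedly joins the two clusters with the largest
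density. Both the numerator and the denominator of $\rho$ are additive in each
argument. Hence the density between two unions of clusters is a weighted average
of the densities between their parts. This is the update rule of
\cite[Algorithm~1]{DKGT23}, so the two descriptions give the same algorithm.

\begin{algorithm}[ht]
\caption{Average-linkage.}
\label{algo:linkage}
\KwIn{A graph and a partition $\hcC$ of its nodes into non-empty clusters.}
\While{at least two clusters remain}{
 choose distinct clusters $S,S'$ maximizing $\rho(S,S')$, breaking ties
 arbitrarily\;
 replace $S$ and $S'$ by $S\cup S'$\;
}
\KwOut{The tree of merges.}
\end{algorithm}

\section{Tree Recovery from Estimated Communities}
\label{sec:recovery}

We set up the model in Section~\ref{sec:model}. Clusterings with $o(N)$ errors
are treated in Section~\ref{sec:almost_exact}, and clusterings with linearly many
errors in Section~\ref{sec:linear}.

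\subsection{Hierarchical Stochastic Block Model}
\label{sec:model}

The model and the two standing assumptions are those of~\cite{DKGT23}.

\begin{definition}
Let $\cT$ be a rooted binary tree with $K$ leaves, let $\pi$ be a probability
vector on $\cL$, and let $p\colon\cT\to[0,1]$ satisfy $p(u)<p(v)$ whenever $v$ is
a child of $u$. In the (assortative) HSBM, the nodes draw independent labels from
$\pi$. The nodes with label $a$ form the community $C_a$, and
$\cC=(C_a)_{a\in\cL}$. Given $\cC$, the edges of the graph $G$ are independent,
and distinct nodes $i\in C_a$ and $j\in C_b$ are adjacent with probability
$p(\lca(a,b))$.
\end{definition}

\begin{assumption}[Fixed hierarchy]
\label{ass:fixed}
Neither $\cT$ nor $\pi$ depends on $N$, and $\pi_a>0$ for every leaf $a$.
\end{assumption}

\begin{assumption}[Common scaling]
\label{ass:scaling}
There are constants $\alpha(u)>0$ and a sequence $\delta_N>0$ such that
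$p(u)=\alpha(u)\,\delta_N$ for all $u\in\cT$.
\end{assumption}

We abbreviate $\alpha_{ab}=\alpha(\lca(a,b))$. The expected degrees are of order
$N\delta_N$.

Let $\hcC=(\hC_a)_{a\in\cL}$ be a partition of $[N]$ into $K$ non-empty clusters
indexed by the leaves. For $u\in\cT$, let $\hC_u$ be the union of the $\hC_a$
over the leaves $a$ of the subtree rooted at $u$. We say that
Algorithm~\ref{algo:linkage} \emph{recovers $\cT$ from $\hcC$} if whp, however
ties are broken, its merges create exactly the sets $\hC_u$ with $u$ internal.
The indexing serves only to state this conclusion, and the algorithm does not see
it.

\subsection{Tree Recovery from an Almost Exact Estimator}
\label{sec:almost_exact}

The error of a partition $\hcC$ into $K$ clusters is
\[
 \loss(\cC,\hcC)=\min\sum_{a\in\cL}\bigl|C_a\,\triangle\,\hC_a\bigr|,
\]
where the minimum runs over the $K!$ ways of indexing the clusters by the leaves.
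The partition is \emph{almost exact} if $\loss(\cC,\hcC)=\op(N)$. In this
subsection we fix a minimizing indexing, and we let
$M=\bigcup_a(C_a\setminus\hC_a)$ be the set of misclassified nodes. Thus
$\loss(\cC,\hcC)=2|M|$.

Let $a\ne b$. An edge with no endpoint in $M$ joins $\hC_a$ to $\hC_b$ if and
only if it joins $C_a$ to $C_b$. Therefore, for every graph and every partition,
\begin{equation}
\label{eq:key}
 \bigl|w(\hC_a,\hC_b)-w(C_a,C_b)\bigr|
 \ \le\ \sum_{i\in M}D_i
 \ \le\ \Bigl(|M|\sum_{i=1}^N D_i^2\Bigr)^{1/2},
\end{equation}
where the second step is the Cauchy--Schwarz inequality. The right-hand side
depends on how many nodes are misclassified, but not on which ones. This is all
that is needed to handle the correlation between $\hcC$ and $G$.

\begin{theorem}
\label{thm:main}
Let $G$ be an HSBM satisfying Assumptions~\ref{ass:fixed} and~\ref{ass:scaling},
with $N\delta_N=\Omega(1)$. Let $\hcC$ be an almost exact partition into $K$
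clusters, which may depend on $G$ and $\cC$ in any way. Then
Algorithm~\ref{algo:linkage} recovers $\cT$ from $\hcC$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The case $N\delta_N=\omega(1)$ is
\cite[Theorem~1]{DKGT23}. In that regime, almost exact partitions can be computed
from $G$~\cite{AS15b,YP16}. When $N\delta_N=\Theta(1)$, a positive fraction of
the nodes are isolated, so the theorem concerns partitions obtained with side
information, such as node attributes.

The condition on $\delta_N$ cannot be relaxed further when $K\ge3$. If
$N\delta_N\to0$, only $\op(N)$ nodes have a neighbour. Moving all of them into
one community gives an almost exact partition with no edge between distinct
clusters, and the output is then decided by tie-breaking alone.

\subsection{Tree Recovery with Linearly Many Errors}
\label{sec:linear}

This subsection is not needed for Theorem~\ref{thm:main}. A \emph{binary tree
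SBM} (BTSBM) of depth $d$ is an HSBM in which all $K=2^d$ leaves have depth $d$
and $p(u)$ depends only on $|u|$. \emph{Graph-splitting} with parameter $\gamma$
places each edge of $G$ independently in a graph $G_1$ with probability $\gamma$,
and in a graph $G_2$ otherwise. The clusters are computed from $G_1$, possibly
with independent randomness, and the linkage is run on $G_2$.
Following~\cite{DKGT23}, we assume that the errors respect the hierarchy.

\begin{assumption}
\label{ass:errors}
For an indexing of $\hcC$ by the leaves (determined by $\cC$ and $\hcC$),
\[
 |C_a\cap\hC_b|=\frac NK\bigl(\zeta(|\lca(a,b)|)+\op(1)\bigr)
 \qquad\text{for all }a,b\in\cL,
\]
where $\zeta\colon\{0,\dots,d\}\to[0,\infty)$ is a fixed non-decreasing function
with $\zeta(d-1)+\zeta(d-2)<2\zeta(d)$.
\end{assumption}

\begin{theorem}[{\cite[Theorem~2]{DKGT23}}]
\label{thm:linear}
Let $G$ be a BTSBM of depth $d\ge2$ satisfying Assumptions~\ref{ass:fixed}
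and~\ref{ass:scaling}, with $N\delta_N=\Theta(1)$. Split $G$ with
$1-\gamma=\omega(1/N)$, and let $\hcC$ be a partition computed from $G_1$ that
satisfies Assumption~\ref{ass:errors}. Then Algorithm~\ref{algo:linkage}, run on
$G_2$, recovers $\cT$ from $\hcC$.
\end{theorem}

The proof is in Appendix~\ref{app:linear}. The limiting densities form a product
of three matrices, each with non-negative entries given by a non-decreasing
function of $|\lca(a,b)|$. The point is that this class of matrices is closed
under multiplication. The original statement also takes $\gamma=1-o(1)$, which
helps in finding $\hcC$ but is not needed for the linkage step.

\section{Discussion}
\label{sec:discussion}

\subsection{Previous Work on Tree Recovery in HSBM}
\label{sec:previous}

Recursive spectral partitioning was analysed by Dasgupta et al.~\cite{DHKM06} for
average degrees of order at least $\log^6N$. Li et al.~\cite{LLB22} reached
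$\log^{2+\epsilon}N$, and Lei, Li and Lou~\cite{LLL20} reached $\log N$. On the
bottom-up side, Cohen-Addad et al.~\cite{CKM17} combined a spectral step with
linkage, for degrees of order at least $\sqrt{N\log N}$.

Arbitrarily slow growth was reached in~\cite{DKGT23}, whose proof is the only
earlier one that we know. Its probabilistic input amounts to the bound
\begin{equation}
\label{eq:cut}
 \max_{S,S'\subseteq[N]}\
 \Bigl|\sum_{i\in S,\,j\in S'}\bigl(A_{ij}-\E[A_{ij}\mid\cC]\bigr)\Bigr|
 =\Op\bigl(N^{3/2}\delta_N^{1/2}\bigr).
\end{equation}
This comes from \cite[Lemma~4.1]{GV16}, which is proved by Bernstein's inequality
and a union bound over $4^N$ pairs of sign vectors. The additional appeal to
Grothendieck's inequality in~\cite{DKGT23} is easy to remove, since a bilinear
form on a product of cubes is maximized at a pair of corners. Even after this
shortcut, one must prove~\eqref{eq:cut} and then bound the bias caused by the
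mixed composition of the estimated clusters. Inequality~\eqref{eq:key} replaces
both steps.

\subsection{Uniform Concentration and Tree Recovery}

Our argument does not prove~\eqref{eq:cut} in disguise, because it applies to
graphs for which~\eqref{eq:cut} is false. Independence of the edges is used only
to compute two variances. Hence Theorem~\ref{thm:main} holds, with the same
proof, when the edges are just pairwise independent given $\cC$.

\begin{example}
Suppose that $\max_u p(u)\le1/2$ and $N\delta_N\to\infty$. Give the nodes
independent fair bits $\xi_i$, independent of $\cC$. Given the bits and $\cC$,
join $i\in C_a$ and $j\in C_b$ independently, with probability $2p(\lca(a,b))$ if
$\xi_i\ne\xi_j$ and with probability $0$ otherwise. The events
$\{\xi_i\ne\xi_j\}$, $i<j$, are pairwise independent and have probability $1/2$.
So, given $\cC$, the edges are pairwise independent and have the same marginals
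as in the HSBM, and the conclusion of Theorem~\ref{thm:main} holds. However, the
set $\{i\colon\xi_i=0\}$ has $N/2+\op(N)$ nodes and spans no edge. The left-hand
side of~\eqref{eq:cut} is therefore whp at least of order $N^2\delta_N$, and
\eqref{eq:cut} fails.
\end{example}

\subsection{Previous Work on the Ingredients}

Gao et al.~\cite{GMZZ17} also estimate connection probabilities from a
data-dependent clustering. They use Bernstein's inequality and a union bound over
the clusters close to the true ones. The fact that few nodes meet few edges is
familiar in random graph theory; see Bollob\'as, Janson and
Riordan~\cite[Proposition~8.11]{BJR07} for bounded average degree. Deriving it
from a second moment is the textbook proof that boundedness in $L^2$ implies
uniform integrability. Our contribution is the observation that this fact
suffices for Theorem~\ref{thm:main}. Bounding each $D_i$ in~\eqref{eq:key} by the
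maximum degree would not suffice, since the maximum is of larger order than the
average when $N\delta_N=o(\log N)$.

The linkage step (Lemma~\ref{lem:linkage}) is not new. It spells out the
induction of~\cite{DKGT23}, and related or more general deterministic statements
appear in~\cite{BBV08,CKMM19,DGKT25}. The matrices in the proof of
Theorem~\ref{thm:linear} are the hierarchical matrices of spin glass
theory~\cite{MPV87}, whose multiplication rule is classical. Their eigenvectors
underlie the analysis of the BTSBM in~\cite{LLB22}. Here the multiplication rule
takes the place of \cite[Lemma~3]{DKGT23}. That lemma gives an explicit criterion
which also applies to non-monotone $\zeta$, and we do not reprove it.

\section{Conclusion}

Average-linkage looks at finitely many edge counts, each of order $N^2\delta_N$.
A set of $o(N)$ nodes, however it is chosen, meets too few edges to change these
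counts at first order. The second moment of the degrees is enough to see this,
and the recovery of the tree follows.

\begin{thebibliography}{CKMM19}

\bibitem[AS15a]{AS15a}
E.~Abbe and C.~Sandon.
Community detection in general stochastic block models: fundamental limits and
efficient algorithms for recovery. In \emph{FOCS}, 2015.

\bibitem[AS15b]{AS15b}
E.~Abbe and C.~Sandon.
Recovering communities in the general stochastic block model without knowing the
parameters. In \emph{NeurIPS}, 2015.

\bibitem[BBV08]{BBV08}
M.-F. Balcan, A.~Blum, and S.~Vempala.
A discriminative framework for clustering via similarity functions.
In \emph{STOC}, 2008.

\bibitem[BJR07]{BJR07}
B.~Bollob\'as, S.~Janson, and O.~Riordan.
The phase transition in inhomogeneous random graphs.
\emph{Random Structures \& Algorithms}, 31(1):3--122, 2007.

\bibitem[CKM17]{CKM17}
V.~Cohen-Addad, V.~Kanade, and F.~Mallmann-Trenn.
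Hierarchical clustering beyond the worst-case. In \emph{NeurIPS}, 2017.

\bibitem[CKMM19]{CKMM19}
V.~Cohen-Addad, V.~Kanade, F.~Mallmann-Trenn, and C.~Mathieu.
Hierarchical clustering: objective functions and algorithms.
\emph{Journal of the ACM}, 66(4), 2019.

\bibitem[DGKT25]{DGKT25}
M.~Dreveton, M.~Grossglauser, D.~Kuroda, and P.~Thiran.
Hierarchical linkage clustering beyond binary trees and ultrametrics.
arXiv:2511.18056, 2025.

\bibitem[DHKM06]{DHKM06}
A.~Dasgupta, J.~Hopcroft, R.~Kannan, and P.~Mitra.
Spectral clustering by recursive partitioning. In \emph{ESA}, 2006.

\bibitem[DKGT23]{DKGT23}
M.~Dreveton, D.~Kuroda, M.~Grossglauser, and P.~Thiran.
When does bottom-up beat top-down in hierarchical community detection?
arXiv:2306.00833, 2023. Numbering follows the version dated September 15, 2025.

\bibitem[GMZZ17]{GMZZ17}
C.~Gao, Z.~Ma, A.~Y. Zhang, and H.~H. Zhou.
Achieving optimal misclassification proportion in stochastic block models.
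\emph{Journal of Machine Learning Research}, 18, 2017.

\bibitem[GV16]{GV16}
O.~Gu\'edon and R.~Vershynin.
Community detection in sparse networks via Grothendieck's inequality.
\emph{Probability Theory and Related Fields}, 165:1025--1049, 2016.

\bibitem[LLB$^+$22]{LLB22}
T.~Li, L.~Lei, S.~Bhattacharyya, K.~Van~den Berge, P.~Sarkar, P.~J. Bickel, and
E.~Levina.
Hierarchical community detection by recursive partitioning.
\emph{Journal of the American Statistical Association}, 117, 2022.

\bibitem[LLL20]{LLL20}
L.~Lei, X.~Li, and X.~Lou.
Consistency of spectral clustering on hierarchical stochastic block models.
arXiv:2004.14531, 2020.

\bibitem[MPV87]{MPV87}
M.~M\'ezard, G.~Parisi, and M.~A. Virasoro.
\emph{Spin Glass Theory and Beyond}. World Scientific, 1987.

\bibitem[YP16]{YP16}
S.-Y. Yun and A.~Proutiere.
Optimal cluster recovery in the labeled stochastic block model.
In \emph{NeurIPS}, 2016.

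\end{thebibliography}

\clearpage
\appendix

\section{Proofs for Section~\ref{sec:recovery}}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:density} below, the hypothesis of Lemma~\ref{lem:linkage} holds
with $s_N=\delta_N$ and $\beta=\alpha$.
\end{proof}

\begin{lemma}
\label{lem:density}
In the setting of Theorem~\ref{thm:main},
$\rho(\hC_a,\hC_b)/\delta_N\pto\alpha_{ab}$ for all leaves $a\ne b$.
\end{lemma}

\begin{proof}
Let $\lambda=N\max_u p(u)=\Theta(N\delta_N)$. Given $\cC$, each degree has mean
and variance at most $\lambda$, so $\E D_i^2\le\lambda^2+\lambda$. This is
$O(N^2\delta_N^2)$ because $N\delta_N=\Omega(1)$. Markov's inequality gives
$\sum_iD_i^2=\Op(N^3\delta_N^2)$. Since $|M|=\op(N)$, inequality~\eqref{eq:key}
yields
\[
 w(\hC_a,\hC_b)=w(C_a,C_b)+\op(N^2\delta_N).
\]
Given $\cC$, the count $w(C_a,C_b)$ has mean $|C_a||C_b|\alpha_{ab}\delta_N$ and
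variance at most $\alpha_{ab}N^2\delta_N$. As $N^2\delta_N\to\infty$, Chebyshev's
inequality gives
\[
 w(C_a,C_b)=|C_a||C_b|\,\alpha_{ab}\delta_N+\op(N^2\delta_N).
\]
Finally, $|C_a|=\pi_aN+\op(N)$ by the weak law of large numbers. The same holds
for $|\hC_a|$, which differs from $|C_a|$ by at most $|M|$, and likewise for $b$.
Combining the two displays and dividing by $|\hC_a||\hC_b|\delta_N$ proves the
lemma.
\end{proof}

The second lemma holds for any random graph and any partition indexed by the
leaves of a fixed tree $\cT$.

\begin{lemma}
\label{lem:linkage}
Let $s_N>0$, and let $\beta$ be a fixed function on the internal vertices of
$\cT$ such that $\beta(t)<\beta(t')$ whenever $t'$ is a strict descendant of $t$.
If $\rho(\hC_a,\hC_b)/s_N\pto\beta(\lca(a,b))$ for all leaves $a\ne b$, then
Algorithm~\ref{algo:linkage} recovers $\cT$ from $\hcC$.
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$ such that $\beta(t)+2\varepsilon\le\beta(t')$ for all such
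$t,t'$. Whp,
\begin{equation}
\label{eq:close}
 \bigl|\rho(\hC_u,\hC_v)/s_N-\beta(\lca(u,v))\bigr|<\varepsilon
\end{equation}
for all distinct leaves $u,v$, and we work on this event. Then~\eqref{eq:close}
holds for any two vertices $u,v$ with disjoint subtrees. Indeed,
$\rho(\hC_u,\hC_v)$ is a weighted average of densities $\rho(\hC_a,\hC_b)$ over
pairs of leaves with $\lca(a,b)=\lca(u,v)$.

Suppose that the current clusters are the sets $\hC_u$, where $u$ ranges over the
leaves of a tree $\cT'$ obtained from $\cT$ by successively deleting pairs of
sibling leaves. This is true at the start, with $\cT'=\cT$. Let $u,v$ be distinct
leaves of $\cT'$ that are not siblings, and let $t=\lca(u,v)$. Some strict
descendant of $t$ is then internal in $\cT'$. Let $t'$ be a deepest one. Its
children $u',v'$ are leaves of $\cT'$, and by~\eqref{eq:close},
\[
 \rho(\hC_u,\hC_v)/s_N\ <\ \beta(t)+\varepsilon\ \le\ \beta(t')-\varepsilon
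 \ <\ \rho(\hC_{u'},\hC_{v'})/s_N .
\]
So the algorithm does not choose the pair $u,v$. It must merge the clusters of
two sibling leaves of $\cT'$ into the cluster of their parent. Deleting these two
leaves from $\cT'$ completes the induction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}
\label{app:linear}

Define two symmetric matrices indexed by $\cL$ by $Q_{ab}=\alpha_{ab}$ and
$Z_{ab}=\zeta(|\lca(a,b)|)$.

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Write $w_2$ and $\rho_2$ for edge counts and densities in $G_2$. Put
$s_N=(1-\gamma)\delta_N$, so that $N^2s_N\to\infty$.

The graphs $G_1$ and $G_2$ share no edge, so they are not quite independent given
$\cC$. We therefore condition on $\cC$, $G_1$ and $\hcC$. The pairs of nodes that
are not adjacent in $G_1$ then belong to $G_2$ independently. Such a pair with
labels $k,\ell$ does so with probability
\[
 \frac{(1-\gamma)Q_{k\ell}\delta_N}{1-\gamma Q_{k\ell}\delta_N}
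 =(1+o(1))\,s_NQ_{k\ell}.
\]
Since $G_1$ has $\Op(N)$ edges, the conditional mean of $w_2(\hC_a,\hC_b)$ for
$a\ne b$ is
\[
 (1+o(1))\,s_N\Bigl(\sum_{k,\ell\in\cL}|C_k\cap\hC_a|\,Q_{k\ell}\,
 |C_\ell\cap\hC_b|-\Op(N)\Bigr)
 =\frac{N^2s_N}{K^2}\bigl((ZQZ)_{ab}+\op(1)\bigr).
\]
The conditional variance is $O(N^2s_N)$. By Chebyshev's inequality, the count
differs from its conditional mean by $\op(N^2s_N)$.

All columns of $Z$ have the same sum, so the $K$ clusters have the same size up
to $\op(N)$. This size must be $N/K+\op(N)$. Hence
$\rho_2(\hC_a,\hC_b)/s_N\pto(ZQZ)_{ab}$. By Lemma~\ref{lem:product} below,
Lemma~\ref{lem:linkage} applies to $G_2$ with $\beta(t)=\beta_{|t|}$.
\end{proof}

\begin{lemma}
\label{lem:product}
There are numbers $\beta_0<\beta_1<\dots<\beta_{d-1}$ such that
$(ZQZ)_{ab}=\beta_{|\lca(a,b)|}$ for all leaves $a\ne b$.
\end{lemma}

\begin{proof}
For $0\le h\le d$, let $J_h$ be the matrix whose $(a,b)$ entry is $1$ if
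$|\lca(a,b)|\ge h$ and $0$ otherwise. It is block diagonal with all-ones blocks
of size $2^{d-h}$, and the blocks for different $h$ are nested. Therefore
\begin{equation}
\label{eq:product}
 J_hJ_m=J_mJ_h=2^{d-m}J_h\qquad\text{for }h\le m.
\end{equation}
By telescoping, $Z=\sum_hz_hJ_h$ with $z_0=\zeta(0)\ge0$ and
$z_h=\zeta(h)-\zeta(h-1)\ge0$ for $h\ge1$. Likewise $Q=\sum_hq_hJ_h$, and every
$q_h$ is positive because $\alpha$ is positive and strictly increasing with
depth. The last condition of Assumption~\ref{ass:errors} reads $2z_d+z_{d-1}>0$,
so $z_m>0$ for some $m\in\{d-1,d\}$.

Expanding with~\eqref{eq:product} gives $ZQZ=\sum_hy_hJ_h$, where each $y_h$ is a
sum of non-negative terms. For $h\le d-1$, the product $(z_mJ_m)(q_hJ_h)(z_mJ_m)$
is a positive multiple of $J_h$, so $y_h>0$. The numbers
$\beta_h=y_0+\dots+y_h$ have the required properties.
\end{proof}

\end{document}
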